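\documentclass[preprint,3p,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tr}{tr}

\begin{document}

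\begin{frontmatter}

\title{Finite-Time Concentration of Measures in Sweeping Processes:\\
Constructions and Obstructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A convex body translated in $\R^n$ pushes the mass that it contains according to Moreau's sweeping process. We ask whether a path of finite length can turn every initial distribution into a Dirac measure. This is known to be possible when the body has a vertex. We first show that it is possible for every planar convex body, and for the Euclidean ball in every dimension. Second, we bound the speed at which a smooth body can lower the dimension of a measure, and deduce that the minimal length for the unit ball is $\sqrt2\,n+O(\log n)$. Third, we show that for $n\ge3$ the task is impossible for every ellipsoid other than a ball, and for generic positively curved algebraic bodies of large degree. For these bodies, and for every Lipschitz path, a measure with a density never charges a set of zero $(n-1)$-dimensional Hausdorff measure. It follows that in dimension at least three a typical convex body, in the sense of Baire category, cannot create even one atom.
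\end{abstract}

\begin{keyword}
Sweeping process, Evolution of measures, Finite-time synchronization, Semialgebraic geometry.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Unilateral constraints can destroy information about the initial state of a system in finite time. A Lipschitz vector field transports a density to a density, whereas trajectories pushed by a constraint may merge, and their distribution then becomes singular. When the motion of the constraint is a control input, one may try to use this effect to remove all uncertainty on the state without measuring it. This article studies how the shape of the constraint decides whether this can be done.

We work with the sweeping process of \citet{Mor77} generated by the translates of a convex body $K\subset\R^n$,
\begin{equation}\label{eq:sweep}
\dot x(t)\in-\cN_{S(t)}(x(t)),\qquad S(t)=K+u(t),
\end{equation}
where $\cN$ is the outward normal cone and $u$ is the input. In the theory of hysteresis, \eqref{eq:sweep} is the vector play operator, and in elastoplasticity $K$ plays the role of the elastic domain \citep{Kre96}. The transport of measures by sweeping processes was developed by \citet{DMS16}, \citet{STH23} and \citet{CTH24}. The last example of \citet{CTH24} shows a moving square which collects a uniform distribution on its edges, and then in one of its corners. Our question comes from that example: \emph{is the corner needed?} More precisely, which bodies can turn a density into a Dirac measure along a path of finite length?

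The positive results known to us rely on vertices or on flat tools. Building on \citet{AAC06}, \citet{GMR20} proved finite-time convergence of \eqref{eq:sweep} to a face of a polyhedron. In particular, all solutions merge if $-\dot u$ is a constant vector in the interior of the normal cone at a vertex. This condition is never met on a smooth body. \citet{DJ11} studied the cost of reducing a planar region to a point by moving lines, and \citet{BMN18} studied approximate controllability of evolving sets in connection with sweeping processes.

The negative results concern random inputs. When $u$ is a Brownian path, two given solutions in a smooth convex planar domain almost surely do not meet, under mild assumptions \citep{CLJ90}. The work closest to ours is that of \citet{Pil06,Pil08}. He showed that the singular part of a density transported by a reflected stochastic flow lies on a set of $\sigma$-finite Hausdorff measure $\cH^{n-1}$, and that it is almost surely absolutely continuous with respect to $\cH^{n-1}$ under a rank condition. His condition, like the formula for the derivative of the flow in \citep{BL08,Bur09}, shows that rank is lost when the normals at the two ends of an excursion are perpendicular. We take this idea from these works. Almost sure statements do not answer our question, because a controller can aim at the exceptional event. For instance, the disc satisfies Pilipenko's condition almost surely, and yet we will collapse it to a point with two segments and a circular arc.

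Our contribution has three parts. The first is constructive. Every planar convex body, however smooth, can collect all its points into one, along a path whose length is bounded in terms of an inner and an outer radius. The Euclidean ball can do so in every dimension, by means of mutually orthogonal spheres.

The second part is a lower bound. After the first contact with a smooth body, each further loss of one dimension costs a definite length of path. For the unit ball this length is $\sqrt2$, so our construction is optimal to leading order in $n$.

The third part contains the main result. For $n\ge3$, ellipsoids other than balls, and generic positively curved algebraic bodies of large degree, cannot bring any part of a density below dimension $n-1$. The statement holds for all Lipschitz inputs at once, with no bound on the number of contacts. We reduce it to a question on translates of $\partial K$ which meet at right angles, and settle that question by algebraic geometry.

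We end with the consequences for typical convex bodies and for polytopes, and with some examples.

\section{Preliminaries and Overview}

\subsection{Measure Evolution}

Throughout, $n\ge2$ and the following assumption is in force.

\begin{assume}\label{as:1}
The set $K\subset\R^n$ is compact and convex, with nonempty interior. An \emph{input} is a $1$-Lipschitz map $u:[0,\infty)\to\R^n$ with $u(0)=0$.
\end{assume}

System \eqref{eq:sweep} is invariant under increasing changes of time, so the speed bound only serves to identify time with length. From each point of $S(s)$ there starts a unique Lipschitz solution, and the distance between two solutions is nonincreasing \citep{Mor77}. We denote the flow by $X_{s,t}:S(s)\to S(t)$ and put $X_t:=X_{0,t}$. A solution is at rest as long as its position remains in the moving set. We say that it has a \emph{contact} at time $t$ if $x(t)\in\partial S(t)$. The relative position $p=x-u$ stays in $K$, so $\dot p$ is orthogonal to the normal vector $-\dot x$ almost everywhere. Consequently,
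\begin{equation}\label{eq:speed}
|\dot x|\le1,\qquad|\dot p|\le1 .
\end{equation}
A probability measure $\mu_0$ on $K$ evolves as $\mu_t=(X_t)_\#\mu_0$, as in \citep{CTH24}. We write $\cL^n$ for Lebesgue measure.

\begin{definition}
The \emph{collapse time} $\cT(K)\in[0,\infty]$ is the infimum of the times $T$ for which some input makes $X_T$ constant. The body $K$ is \emph{collapsible} if $\cT(K)<\infty$. It is \emph{resistant} if, for every input, every $t\ge0$ and every $E\subset K$,
\[
\cL^n(E)>0\quad\Longrightarrow\quad\cH^{n-1}(X_t(E))>0 .
\]
\end{definition}

Thus a collapsible body sends all initial measures to the same Dirac measure. For a resistant body, $\mu_0\ll\cL^n$ implies $\mu_t\ll\cH^{n-1}$, so $\mu_t$ has no atoms.

\subsection{Straight Motions}

The constructions of Section~\ref{sec:constr} place the mass on a curve or a sphere, release it, and then push it tangentially to that set. They use two facts on straight motions.

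\begin{lemma}\label{lem:moves}
(a) If a set lies in both $K+u_0$ and $K+u_1$, it stays at rest while $u$ moves along the segment from $u_0$ to $u_1$.

(b) Let $|p|\le R$ on $K$, and let $\dot u=-e$ during a time $t>0$, where $|e|=1$. At the end of this motion, every relative position $p$ satisfies $\dist(e,\cN_K(p))\le2R/t$. If $Re\in K$, then also $|p-Re|\le2R\exp(-t/(2R))$.
\end{lemma}

\begin{proof}
Part (a) follows from the convexity of $K$. In (b), $\dot p\in e-\cN_K(p)$ is the gradient flow of the convex function equal to $-\ip{e}{\cdot}$ on $K$ and to $+\infty$ elsewhere. Along such a flow, the subgradient of least norm at time $t$ has norm at most $|p(0)-p^*|/t$, for any minimizer $p^*$ \citep[Theorem~3.2]{Bre73}. This gives the first bound. Next, $|p|\le R$ implies
\begin{equation}\label{eq:far}
|p-Re|^2\le2R\ip{e}{Re-p},\qquad p\in K .
\end{equation}
If $Re\in K$, then $\frac{\dd}{\dd t}\frac12|p-Re|^2\le\ip{e}{p-Re}\le-|p-Re|^2/(2R)$, which gives the second bound.
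\end{proof}

Part (b) shows that every body concentrates measures \emph{approximately}, at an exponential rate. The shape matters only for exact concentration.

\subsection{Lipschitz Maps and Hausdorff Measures}

In Section~\ref{sec:contacts}, we cut a set of trajectories into small families and compare the flow on each family with a bi-Lipschitz map. We treat $\cL^n$ and $\cH^k$ as outer measures. To \emph{shrink} a set of positive measure means to replace it by a subset of positive measure, usually its intersection with one member of a countable cover. No measurability is needed for this. We use the area and coarea formulas and the following facts \citep[Sections~2.10 and~3.2]{Fed69}.
\begin{itemize}
\item[(G1)] If $\cH^k(N)=0$, then $\cH^{k+m}(N\times\R^m)=0$.
\item[(G2)] If $\psi:\R^k\to\R^n$ is Lipschitz, then $\R^k$ is the union of a set with $\cH^k$-null image and countably many sets on which $\psi$ is bi-Lipschitz.
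\item[(G3)] The image of a Lipschitz curve is covered by an $\cH^1$-null set and countably many compact embedded $C^1$ arcs. The derivative of a Lipschitz map vanishes almost everywhere on the preimage of an $\cH^1$-null set.
\end{itemize}
A Lipschitz map on a compact subset of a hypersurface is differentiated through a Lipschitz extension, at density points of that subset.

\subsection{Semialgebraic Sets}

The obstruction in Section~\ref{sec:resist} is described by polynomial equations, and we use the dimension theory of semialgebraic sets \citep[Chapters~2 and~9]{BCR98}. Such a set is a finite disjoint union of smooth semialgebraic manifolds, which can be chosen so that a given linear projection has constant rank on each. Its dimension equals that of its Zariski closure and does not increase under projection. It is at most the dimension of the image plus the largest dimension of a fibre. Over $\C$, a projection of an algebraic set is constructible, and a constructible Zariski dense subset of an irreducible variety is dense in the usual topology \citep[Section~2C]{Mum76}.

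\section{Construction of Collapsing Inputs}\label{sec:constr}

\subsection{Planar Bodies}

\begin{theorem}\label{thm:plane}
Every convex body $K\subset\R^2$ is collapsible. If $K$ contains a disc of radius $r$ and lies in the concentric disc of radius $R$, then $\cT(K)\le14R^2/r$.
\end{theorem}

\begin{proof}
Put the common centre at the origin. After decreasing $R$, we may assume that $Re\in K$ for a unit vector $e$. Let $\theta:=r/(3R)\le1/3$. For a unit vector $f$, let $\Lambda(f)$ be the set of points of $\partial K$ which have an outer normal within angle $\theta$ of $f$. It is a convex arc, possibly reduced to a point, and a graph over $f^\perp$ with slope at most $\tan\theta$.

If $p\in\Lambda(e)$, then $\ip{e}{Re-p}\le\theta|p-Re|$, so \eqref{eq:far} gives $|p-Re|\le2R\theta$. Hence $\Lambda(e)$ has length at most $4R\theta/\cos\theta$. Moreover, if a unit vector $v$ is within angle $\theta$ of $e$, then $|p-Rv|\le3R\theta=r$, so $p-Rv\in K$. By convexity,
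\begin{equation}\label{eq:cone}
p-hv\in K\qquad\text{for all such $p,v$ and all }h\in[0,R].
\end{equation}

\textit{(1) Reduction to an arc.} Use $\dot u=-e$ for a time $3R$. By Lemma~\ref{lem:moves}(b), the image of $K$ has diameter at most $4R\exp(-3/2)<R$. Then use $\dot u=-f$ for a time $2R/\sin\theta$, where $f\perp e$. By the same lemma, all relative positions now lie in $\Lambda(f)$. The image of $K$ is compact and connected, so it is a translate of a subarc of $\Lambda(f)$, of diameter at most $R$. If it is a point, we are done. Otherwise, parametrize it by arc length as $\gamma:[0,L]\to\R^2$, oriented so that $-\gamma'$ is within angle $\theta$ of $e$. Then $L\le R/\cos\theta$.

\textit{(2) Sweeping the arc from one end.} Let $\pi$ be an arc length parametrization of $\Lambda(e)$. Let $\pi(\lambda(s))$ be the midpoint of the face of $K$ with outer normal $-\gamma'(s)$, where we use one-sided derivatives at corners and endpoints. Since $\gamma'$ turns monotonically, we can choose $\pi$ so that $\lambda$ is nondecreasing and $\lambda(0)=0$. Fill the jumps in the graph of $\lambda$ with vertical segments, and parametrize the resulting curve $(s(t),\hat\lambda(t))$ by $t=s+\hat\lambda$. The path
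\[
\hat u(t):=\gamma(s(t))-\pi(\hat\lambda(t))
\]
is $1$-Lipschitz, and its duration is at most $L+4R\theta/\cos\theta$. By \eqref{eq:cone}, $\gamma([s(t),L])\subset K+\hat u(t)$ for all $t$.

Fix $s_0\in[0,L]$ and put $x(t):=\gamma(\max\{s_0,s(t)\})$. This curve stays in $K+\hat u(t)$. At almost every time with $\dot x\ne0$, we have $x-\hat u=\pi(\lambda(s))$ and $-\dot x=-\dot s\,\gamma'(s)\in\cN_K(\pi(\lambda(s)))$. So $x$ solves \eqref{eq:sweep} for the path $\hat u$, and it ends at $\gamma(L)$ whatever $s_0$ is.

\textit{(3) Concatenation.} The last position of the body in (1) and its first position in (2) both contain the arc. By Lemma~\ref{lem:moves}(a), we can join them by a segment, of length at most $2R$, without moving the arc. The total time is at most
\[
3R+\frac{2R}{\sin\theta}+2R+\frac{R+4R\theta}{\cos\theta}\le7.5R+6.2\frac{R^2}{r}\le14\frac{R^2}{r}.\qedhere
\]
\end{proof}

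\subsection{Euclidean Balls}

In higher dimensions the body meets a released hypersurface along a whole submanifold, and it has to be perpendicular to the hypersurface at all these points simultaneously. Two spheres meet at a constant angle, which makes this possible for the unit ball $\bB^n$.

\begin{theorem}\label{thm:ball}
For every $n\ge2$,
\[
\sqrt2\,(n-1)\le\cT(\bB^n)\le\sqrt2\,(n-1)+3\log n+8 .
\]
\end{theorem}

The lower bound is a case of Theorem~\ref{thm:dim} in the next section.

\begin{proof}[Proof of the upper bound]
Let $\varepsilon:=n^{-3/2}/6$ and $\phi:=1/(3n)$. Move the ball in a fixed direction for a time $T_0:=2\log(4/\varepsilon)\le3\log n+7$. By Lemma~\ref{lem:moves}(b), the image of $\bB^n$ has diameter at most $\varepsilon$. Since $T_0>2$, it also lies on the boundary of the ball.

Suppose that, for some $k\le n-1$, the image $A_k$ lies on $k$ unit spheres whose centres $c_1,\dots,c_k$ are at mutual distance $\sqrt2$, and that the ball is centred at $c_k$. We have just obtained this for $k=1$. The points equidistant from the $c_i$ form an affine space $H$ of dimension $n-k+1\ge2$. Take the centroid of the $c_i$ as origin, so that $|c_i|^2=1-1/k$. With $\rho:=k^{-1/2}$ and $\rho':=(1+\rho^2)^{1/2}$, the sets of points at distance $1$, respectively $\sqrt2$, from all the $c_i$ are
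\[
M:=\{x\in H:|x|=\rho\},\qquad M':=\{c\in H:|c|=\rho'\}.
\]
For $x\in M$ and $c\in M'$, the inequality $|x-c|\le1$ is equivalent to $\ip{x}{c}\ge\rho^2$. This means that the angle between $x$ and $c$ is at most $\psi:=\arccos(\rho/\rho')\in[\pi/4,\pi/2)$.

Fix $x_0\in A_k$. Every point of $A_k\subset M$ makes an angle at most $\pi\varepsilon/(2\rho)<\phi$ with $x_0$. Let $c(t)$ be a great circle of $M'$, parametrized by its angle $t$ with $x_0$. The ball centred at $c(\psi-\phi)$ contains $A_k$ in its interior, and the ball centred at $c(\psi+\phi)$ is disjoint from $A_k$. Move the centre along the segment from $c_k$ to $c(\psi-\phi)$. This segment has length $\sqrt2$, and $A_k$ stays at rest. Then follow the circle up to $c_{k+1}:=c(\psi+\phi)$, which adds a length $2\phi\rho'<1/n$.

During the rotation, each $x\in A_k$ has a first contact, at which $\ell:=-\ip{x}{\dot c}\ge0$. From that time on, consider the equation
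\[
\dot x=\ell\,(c-x),\qquad\ell=-\ip{x}{\dot c}.
\]
It preserves the relations $x\in H$, $|x|^2=\rho^2$ and $\ip{x}{c}=\rho^2$. Indeed,
\[
\tfrac{\dd}{\dd t}|x|^2=2\ell\,(\ip{x}{c}-|x|^2),\qquad\tfrac{\dd}{\dd t}\ip{x}{c}=\ell\,(\rho^2-\ip{x}{c}).
\]
Since $\ddot c=-c$, we also have $\dot\ell=\rho^2-\ell^2$, so $\ell$ remains nonnegative. This curve is therefore the solution of \eqref{eq:sweep}, and it stays in $M$ and on the boundary of the ball. Hence the new image $A_{k+1}$ satisfies the induction hypothesis.

Finally, $A_n$ is connected and lies in the intersection of $n$ such spheres, which consists of two points. So $A_n$ is a point. The total length is at most $T_0+(n-1)(\sqrt2+1/n)$.
\end{proof}

\section{Successive Contacts and Loss of Dimension}\label{sec:contacts}

\begin{assume}\label{as:2}
The boundary $\partial K$ is of class $C^2$.
\end{assume}

Let $\nu$ be the outer unit normal, extended to a $\kappa$-Lipschitz map on $\R^n$ with $|\nu|\le1$. Define
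\[
\omega(K):=\min\{|p-q|:p,q\in\partial K,\ \nu(p)\perp\nu(q)\}>0 .
\]
For the unit ball, $\omega(\bB^n)=\sqrt2$.

\begin{theorem}\label{thm:dim}
Let Assumption~\ref{as:2} hold, and let $m\in\{1,\dots,n-1\}$ and $t<m\,\omega(K)$. For every input and every $E\subset K$ with $\cL^n(E)>0$, we have $\cH^{n-m}(X_t(E))>0$. In particular, $\cT(K)\ge(n-1)\,\omega(K)$.
\end{theorem}

The proof uses a lemma on pairs of trajectories, which is a finite-difference counterpart of the derivative formula in \citep{BL08,Bur09}. For a trajectory $x$, put $\nu_x(t):=\nu(x(t)-u(t))$. Let $0<\eta\le1$. We say that a family of trajectories has an \emph{$\eta$-contact on $J=[t_0,t_1]$ with normal $e$} if:
\begin{itemize}
\item $t_1-t_0\le\eta$, and the mutual distances on $J$ are at most $3\eta$;
\item each member has a contact in $J$;
\item $e=\nu_x(t)$ for some member $x$ and some contact time $t\in J$ of $x$.
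\end{itemize}
In that case \eqref{eq:speed} gives
\begin{equation}\label{eq:close}
|\nu_x(t)-e|\le4\kappa\eta\qquad\text{for every member $x$ and every }t\in J .
\end{equation}
We use the exterior product, with $|a\wedge b|^2=|a|^2|b|^2-\ip{a}{b}^2$.

\begin{lemma}\label{lem:contact}
There is a constant $C$, depending only on $K$, with the following property. If a family has an $\eta$-contact on $[t_0,t_1]$ with normal $e$, then the difference $z=x-y$ of any two members satisfies
\begin{itemize}
\item[(a)] $|z(t_1)|\ge|e\wedge z(t_0)|-C\eta|z(t_0)|$;
\item[(b)] $|\ip{e}{z(t_1)}|\le C\sqrt\eta\,|z(t_1)|$;
\item[(c)] $|z(t)|\ge\big(1-C\eta-2\kappa(t-t_1)\big)|z(t_1)|$ for $t\ge t_1$.
\end{itemize}
If the family also has an $\eta$-contact with normal $e'$ on an interval ending at $t_1'\le t_0$, and is at rest on $[t_1',t_0]$, then
\begin{itemize}
\item[(d)] $|z(t_1)|\ge\big(|\ip{e}{e'}|-C\sqrt\eta\big)|z(t_0)|$.
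\end{itemize}
\end{lemma}

\begin{proof}
Almost everywhere, $\dot x=-\ell_x\nu_x$ and $\dot y=-\ell_y\nu_y$ with $\ell_x,\ell_y\in[0,1]$. Hence
\[
\tfrac{\dd}{\dd t}(\nu_x\wedge z)=\dot\nu_x\wedge z+\ell_y(\nu_x-\nu_y)\wedge\nu_y ,
\]
and the right-hand side has norm at most $2\kappa|z|$. Since $|z|$ is nonincreasing,
\begin{equation}\label{eq:wedge}
|z(t)|\ge|\nu_x(t)\wedge z(t)|\ge|\nu_x(s)\wedge z(s)|-2\kappa(t-s)|z(s)|,\qquad s\le t .
\end{equation}
Together with \eqref{eq:close}, this proves (a).

At a contact of $x$, convexity gives $\ip{\nu_x}{z}\ge0$. At a contact of $y$, it gives $\ip{\nu_y}{z}\le0$. So the two closed sets
\[
\{t\in J:\ip{e}{z}\ge-4\kappa\eta|z|\},\qquad\{t\in J:\ip{e}{z}\le4\kappa\eta|z|\}
\]
are nonempty. They cover $J$, so they have a common point $t^*$. There, $|\nu_x\wedge z|\ge(1-8\kappa\eta)|z|$. Apply \eqref{eq:wedge} with $s=t^*$ and use $|z(t^*)|\ge|z(t_1)|$ to get
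\[
|\nu_x(t)\wedge z(t)|\ge\big(1-10\kappa\eta-2\kappa(t-t_1)\big)|z(t_1)|,\qquad t\ge t_1 .
\]
This proves (c). For $t=t_1$ it gives $|e\wedge z(t_1)|\ge(1-14\kappa\eta)|z(t_1)|$, and (b) follows.

For (d), decompose $e$ along $z$ and $z^\perp$ to see that $|\ip{e}{e'}|\,|z|\le|\ip{e'}{z}|+|e\wedge z|$. Use this for $z(t_0)=z(t_1')$. Bound the first term by (b) and the second by (a), and enlarge $C$.
\end{proof}

For small $\eta$, part (a) implies
\begin{equation}\label{eq:onedim}
|z(t_0)|\le2|z(t_1)|+2|\ip{e}{z(t_0)}| .
\end{equation}
Thus an $\eta$-contact erases at most one coordinate.

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Choose $\omega'<\omega(K)$ with $t<m\omega'$. By compactness, there is $\chi>0$ such that $|\ip{\nu(p)}{\nu(q)}|\ge\chi$ whenever $p,q\in\partial K$ and $|p-q|\le\omega'$. Fix $\eta$ so small that \eqref{eq:onedim} holds and $C\sqrt\eta\le\chi/2$. Divide $[0,t]$ into finitely many closed intervals of length at most $\eta$.

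Shrink $E$ so that $\diam E\le\eta$ and all its trajectories have contacts in exactly the same intervals $J_1,\dots,J_r$, listed in increasing order. If there are none, then $X_t$ is the identity on $E$ and we are done. Otherwise, fix one member $x$ and contact times $t_i\in J_i$ of $x$. The family has an $\eta$-contact on $J_i$ with normal $e_i:=\nu_x(t_i)$, and it is at rest outside these intervals.

Call $i$ exceptional if $i=1$ or $|\ip{e_{i-1}}{e_i}|<\chi$. In the second case, \eqref{eq:speed} gives $t_i-t_{i-1}>\omega'$. So there are at most $m$ exceptional indices. Apply \eqref{eq:onedim} at the exceptional indices and Lemma~\ref{lem:contact}(d) at the others. For some constant $C'$, any two members satisfy
\[
|z(0)|\le C'\Big(|z(t)|+\sum_{i\ \mathrm{exceptional}}|\ip{e_i}{z(\min J_i)}|\Big).
\]
Hence $E$ is a Lipschitz image of a subset of $X_t(E)\times\R^m$, and (G1) gives $\cH^{n-m}(X_t(E))>0$. The bound on $\cT(K)$ is the case $m=n-1$.
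\end{proof}

\section{Orthogonal Translates and Resistant Bodies}\label{sec:resist}

In this section $n\ge3$, and the bodies satisfy the following assumption.

\begin{assume}\label{as:3}
We have $K=\{g\le0\}$ for a polynomial $g$ whose gradient does not vanish on $\{g=0\}$, and the principal curvatures of $\partial K$ are positive.
\end{assume}

Let $\R_d[x]$ be the space of polynomials on $\R^n$ of degree at most $d$.

\begin{theorem}\label{thm:main}
Let $n\ge3$.
\begin{itemize}
\item[(i)] Every ellipsoid in $\R^n$ which is not a ball is resistant. Hence an ellipsoid is collapsible if and only if it is a ball.
\item[(ii)] For each $d\ge6(3n+1)^2$, there is a proper algebraic subset of $\R_d[x]$ outside of which every $g$ satisfying Assumption~\ref{as:3} defines a resistant body.
\end{itemize}
\end{theorem}

We first describe the set occupied by the swept mass. We then derive a criterion for resistance which involves $K$ alone, and check it in the two cases.

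\subsection{The Swept Set}

Fix an input and a time $s$. Let $\Sigma_s$ be the set of positions at time $s$ of the trajectories which have a contact in $[0,s]$. Such a trajectory, ending at $x$, has been at rest since its last contact time $\sigma\le s$. Thus $x\in\partial S(\sigma)$, and $x\in\inte S(t)$ for $\sigma<t\le s$. In particular, $\sigma=\sigma(x)$ depends only on $x$. Put $p(x):=x-u(\sigma(x))\in\partial K$.

\begin{lemma}\label{lem:swept}
There are $\eta_0,\kappa_0>0$ such that, for all $x,y\in\Sigma_s$ with $|x-y|\le\eta_0$ and $|\sigma(x)-\sigma(y)|\le\eta_0$,
\begin{equation}\label{eq:support}
\ip{y-x}{\nu(p(x))}\le-\kappa_0|y-x|^2,\qquad|x-y|\le\frac{\kappa}{2\kappa_0}|p(x)-p(y)| .
\end{equation}
In particular, $\cH^{n-1}(\Sigma_s)<\infty$.
\end{lemma}

\begin{proof}
We claim that $y\in S(\sigma(x))$. This is clear if $\sigma(y)\le\sigma(x)$. Otherwise, let $y(\cdot)$ be a trajectory ending at $y$. For $\sigma(x)\le t\le\sigma(y)$, the points $y(t)-u(t)$ and $y(t)-u(\sigma(x))$ are within $3\eta_0$ of $p(x)$. For small $\eta_0$, it follows that
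\[
\tfrac{\dd}{\dd t}\,g\big(y(t)-u(\sigma(x))\big)=-\ell_y\ip{\nabla g(y(t)-u(\sigma(x)))}{\nu_y(t)}\le0 .
\]
The differentiated function is nonpositive at $t=\sigma(x)$, hence also at $t=\sigma(y)$. This proves the claim.

As the curvatures are positive, there is $\kappa_0>0$ such that $\ip{p'-p}{\nu(p)}\le-\kappa_0|p'-p|^2$ for all $p\in\partial K$ and $p'\in K$. With the claim, this gives the first inequality. Adding it to the same inequality with $x$ and $y$ exchanged gives the second. So $\Sigma_s$ is a finite union of Lipschitz images of subsets of $\partial K$.
\end{proof}

The next result shows that area can be lost only if a piece of $\Sigma_s$ is picked up at a right angle. In its statement, $c(p)$ and $b(p)$ are the positions of the body when a particle is released and when it is picked up again.

\begin{proposition}\label{prop:config}
Let $K$ satisfy Assumption~\ref{as:3}, and suppose that it is not resistant. Then there are a compact set $P\subset\partial K$ with $\cH^{n-1}(P)>0$ and $\diam P<\omega(K)$, a Lipschitz curve with image $\Gamma$, and Lipschitz maps $c,b:P\to\Gamma$ such that:
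\begin{itemize}
\item[(i)] for every $p\in P$, the point $q=p+c(p)-b(p)$ lies on $\partial K$, and $\nu(q)\perp\nu(p)$;
\item[(ii)] for almost every $p\in P$, the range of $Dc(p)$ is orthogonal to $\nu(p)$.
\end{itemize}
\end{proposition}

\begin{proof}
We proceed in four steps.

\textit{(1) Choice of a time window.} Take an input, a time $T$ and a set $E$ with $\cL^n(E)>0$ and $\cH^{n-1}(X_T(E))=0$. Almost every point of $E$ has a contact in $[0,T]$, because the other points do not move. Shrink $E$ so that its diameter is at most $\eta$ and its first contact times lie in an interval $[t_0,t_1]$ of length at most $\eta$. For small $\eta$, \eqref{eq:onedim} and (G1) give $\cH^{n-1}(X_{t_1}(E))>0$.

Put $\delta:=1/(4\kappa)$. The function $t\mapsto\cH^{n-1}(X_t(E))$ is nonincreasing and vanishes at $T$. So there is $s\ge t_1$ such that $A:=X_s(E)\subset\Sigma_s$ satisfies
\begin{equation}\label{eq:loss}
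\cH^{n-1}(A)>0,\qquad\cH^{n-1}(X_{s,s+\delta}(A))=0 .
\end{equation}
Shrinking $A$ preserves \eqref{eq:loss}. We may therefore assume that each $x\in A$ has a first contact time $\tau(x)$ in $[s,s+\delta]$. Put $q(x):=x-u(\tau(x))\in\partial K$ and $\Gamma:=u([0,s+\delta])$.

For any given $\eta$, we can further shrink $A$ so that its diameter is at most $\eta$, and so that $\sigma$ and $\tau$ take values in intervals $J'\subset[0,s]$ and $J\subset[s,s+\delta]$ of length at most $\eta$. We call this \emph{localizing} $A$. Fix $x_0$ in the localized set, and choose a trajectory through each of its points. This family has $\eta$-contacts on $J'$ and $J$, with normals $e':=\nu(p(x_0))$ and $e:=\nu(q(x_0))$, and it is at rest in between.

\textit{(2) Orthogonality.} Suppose that $|\ip{\nu(p(x))}{\nu(q(x))}|\ge\chi>0$ on a subset of $A$ of positive measure, and localize this subset. By Lemma~\ref{lem:contact}(d) and (c), for small $\eta$ we have
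\[
|X_{s,s+\delta}(x)-X_{s,s+\delta}(y)|\ge\tfrac{\chi}{4}|x-y|
\]
on the localized set. This contradicts \eqref{eq:loss}. After removing a null set, we thus have $\nu(p(x))\perp\nu(q(x))$ on $A$.

\textit{(3) Lipschitz continuity of $\tau$.} Localize $A$ with a small $\eta<\min\{\eta_0,\omega(K)/2\}$. Now $e\perp e'$. Let $\Pi$ be the orthogonal projection onto $\{e,e'\}^\perp$. For $x,y\in A$, Lemma~\ref{lem:contact}(b) gives $|\ip{e'}{x-y}|\le C\sqrt\eta\,|x-y|$. Convexity and \eqref{eq:close} give $|\ip{e}{q(x)-q(y)}|\le4\kappa\eta|q(x)-q(y)|$. Since $u$ is $1$-Lipschitz, for small $\eta$ we obtain
\[
|x-y|\le2|\Pi(x-y)|+4|\tau(x)-\tau(y)| .
\]
So the map $x\mapsto(\Pi x,\tau(x))\in\R^{n-1}$ has a Lipschitz inverse. Extend this inverse to $\R^{n-1}$ and apply (G2). It follows that we can shrink $A$ so that $\tau$ is Lipschitz on it.

\textit{(4) Change of variable.} By Lemma~\ref{lem:swept}, the map $x\mapsto p(x)$ has a Lipschitz inverse $\xi$ on $p(A)$. The maps
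\[
c(p):=\xi(p)-p=u(\sigma(\xi(p))),\qquad b(p):=u(\tau(\xi(p)))
\]
are Lipschitz. Extend $\xi$, $c$ and $b$ by continuity to the closure $P$ of $p(A)$. Then $\cH^{n-1}(P)>0$, $\diam P\le2\eta$, and (i) holds. By \eqref{eq:support}, $\ip{\xi(p')-\xi(p)}{\nu(p)}\le0$ for all $p,p'\in P$. At almost every $p$, the linear form $v\mapsto\ip{D\xi(p)v}{\nu(p)}$ is therefore nonpositive on the tangent space $\nu(p)^\perp$, so it vanishes. Since $Dc(p)v=D\xi(p)v-v$, this proves (ii).
\end{proof}

\subsection{A Criterion for Resistance}

For $w\in\R^n$ and $a\in\R^n\setminus\{0\}$, define the compact semialgebraic sets
\[
Y_w:=\{p\in\partial K:p+w\in\partial K,\ \nu(p)\perp\nu(p+w)\},\qquad Z_{w,a}:=\{p\in Y_w:\nu(p)\perp a\}.
\]
The hypersurfaces $\partial K$ and $\partial K-w$ are transversal along $Y_w$, so $\dim Y_w\le n-2$. Let
\[
\cE:=\{w\in\R^n:\dim Y_w=n-2\}.
\]

\begin{definition}
A \emph{web} for $K$ consists of two injective $C^1$ arcs $\alpha,\beta$ with nonvanishing derivatives, a measurable set $G\subset\R^2$ of positive measure, and pairwise disjoint compact sets
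\[
P_{s,t}\subset Z_{\alpha(s)-\beta(t),\,\alpha'(s)},\qquad\cH^{n-3}(P_{s,t})>0,\qquad(s,t)\in G,
\]
whose union has diameter less than $\omega(K)$.
\end{definition}

\begin{proposition}\label{prop:crit}
Let $K$ satisfy Assumption~\ref{as:3}. If $\cE$ is finite and $K$ has no web, then $K$ is resistant.
\end{proposition}

\begin{proof}
Suppose that $\cE$ is finite and that $K$ is not resistant. We construct a web. Take $P,c,b$ from Proposition~\ref{prop:config} and put $w:=c-b$. Then $p\in Y_{w(p)}$ on $P$, so $w(p)\notin\cE$ for almost every $p$.

Partition $\{(w,p):w\notin\cE,\ p\in Y_w\}$ into finitely many smooth manifolds on which the projection $(w,p)\mapsto w$ has constant rank. Its fibres have dimension at most $n-3$, and so does its kernel on each tangent space. Almost every $p\in P$ is a density point of the set of $p'$ for which $(w(p'),p')$ lies in the same manifold as $(w(p),p)$. At such a point, if $w$ is differentiable there, all the vectors $(Dw(p)v,v)$ are tangent to that manifold. Hence $\dim\ker Dw(p)\le n-3$, that is,
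\begin{equation}\label{eq:rank}
\operatorname{rank}(Dc-Db)\ge2\quad\text{almost everywhere on }P .
\end{equation}

Cover $\Gamma$ as in (G3). On the preimage of the null set, $Dc=0$ almost everywhere. On the preimage of an arc $\alpha$, we have $c=\alpha\circ s$ for a Lipschitz function $s$, and $Dc=\alpha'(s)Ds$. The same holds for $b$. By \eqref{eq:rank}, there are arcs $\alpha,\beta$ and a compact set $P'\subset P$ of positive measure on which $c=\alpha\circ s$, $b=\beta\circ t$, and the forms $Ds,Dt$ are independent. By Proposition~\ref{prop:config}(ii), we may also assume that $\nu(p)\perp\alpha'(s(p))$ on $P'$.

Let $P_{s,t}$ be the fibres of the map $(s,t):P'\to\R^2$. By the coarea formula, they have positive $\cH^{n-3}$ measure for a set of values of positive measure. This is a web.
\end{proof}

\begin{remark}
For the unit ball, $\cE$ is the whole sphere of radius $\sqrt2$. This is the freedom used in Theorem~\ref{thm:ball}.
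\end{remark}

\subsection{Ellipsoids}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $K=\{x:x^\top Bx\le1\}$, where $B$ is positive definite and not a multiple of the identity. Write $B(p,q):=p^\top Bq$. Apply the linear map $B^{1/2}$ to $p$, $w$, $a$, $\alpha$ and $\beta$. In the new variables,
\begin{equation}\label{eq:ell}
Y_w=\{p:\ \ip{p}{p}=1,\ \ 2\ip{p}{w}+\ip{w}{w}=0,\ \ B(p,p+w)=0\},\qquad Z_{w,a}=Y_w\cap a^\perp .
\end{equation}
Only the direction of $a$ matters, and we take $|a|=1$. Let $\bS_a$ be the unit sphere of $a^\perp$, and consider the semialgebraic set
\[
D_a:=\{w:\cH^{n-3}(Z_{w,a})>0\}=\{w:Z_{w,a}\ne\emptyset,\ \dim Z_{w,a}\ge n-3\}.
\]
By \eqref{eq:ell}, $D_a$ contains no multiple of $a$. We use three observations.
\begin{itemize}
\item[(O1)] If a semialgebraic subset of $\bS_a$ contains uncountably many disjoint compact sets of positive $\cH^{n-3}$ measure, then it has dimension $n-2$. So it contains an open piece of $\bS_a$.
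\item[(O2)] Suppose that $B(p,p+w)$ vanishes on an open piece of a sphere $\{p_0+v:v\in L,\ |v|=\rho\}$, where $L$ is a linear space of dimension at least $2$ and $\rho>0$. By analyticity it vanishes on the whole sphere. Adding its values at $p_0\pm v$ shows that $B$ is \emph{scalar} on $L$, that is, $B(v,v)=\lambda|v|^2$ on $L$ for some $\lambda>0$, and that $\lambda\rho^2+B(p_0,p_0+w)=0$.
\item[(O3)] In a space of dimension at least $3$ on which $B$ is not scalar, it is scalar on at most two hyperplanes. Indeed, any two hyperplanes meet nontrivially, so $\lambda$ is the same for all of them, and the nonzero form $B(v,v)-\lambda|v|^2$ has at most two linear factors.
\end{itemize}

If $w\in\cE$, then (O2) shows that $B$ is scalar on $w^\perp$ and that $\lambda(4-|w|^2)=B(w,w)$. By (O3), $\cE$ has at most four elements. By Proposition~\ref{prop:crit}, it remains to exclude webs. Suppose that one exists.

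\textit{(1) For each $a$, the set of $(s,t)\in G$ with $\alpha'(s)\parallel a$ is null.} Otherwise, fix $t$ such that the corresponding set $I$ of values of $s$ has positive measure, and put $w(s):=\alpha(s)-\beta(t)$. Then $w(I)\subset D_a$. Choose a semialgebraic set $V\subset D_a$ of least dimension which contains $w(s)$ for a subset of $I$ of positive measure. We may take $V$ to be a smooth manifold. At each non-isolated point $s$ of this subset, $a$ is tangent to $V$ at $w(s)$. By minimality, the semialgebraic set of points of $V$ at which $a$ is tangent has the same dimension as $V$, so it contains an open piece of $V$. Integrating the constant vector field $a$ there, we find a segment $\{w_0+ha:h\in I'\}\subset D_a$, with $w_0\perp a$ and $w_0\ne0$.

For $p\in Z_{w_0+ha,a}$, we have $2\ip{p}{w_0}+|w_0|^2=-h^2$ and $B(p,p+w_0)=-hB(p,a)$. Hence
\begin{equation}\label{eq:cyl}
B(p,p+w_0)^2+\big(2\ip{p}{w_0}+|w_0|^2\big)B(p,a)^2=0 .
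\end{equation}
These sets are disjoint for distinct values of $h^2$. By (O1) and analyticity, \eqref{eq:cyl} holds on all of $\bS_a$. Since $n\ge3$, there is $p\in\bS_a$ orthogonal to $w_0$. At $\pm p$, both terms of \eqref{eq:cyl} are nonnegative, so $B(p,p)\pm B(p,w_0)=0$. This contradicts $B(p,p)>0$.

\textit{(2) After shrinking $G$, the points $\beta(t)$ lie on an algebraic curve.} By (1) and (O3), we may assume that $B$ is not scalar on $\alpha'(s)^\perp$ for any $(s,t)\in G$. Put $G^t:=\{s:(s,t)\in G\}$. Since $\int\cL^1(G^t)^3\,\dd t>0$, Fubini's theorem gives $s_1\ne s_2$ such that $\{(s,t)\in G:s_1,s_2\in G^t\}$ has positive measure. Replace $G$ by this set. Let $\alpha_i:=\alpha(s_i)$, and let $a_i$ be the direction of $\alpha'(s_i)$. For $(s,t)\in G$,
\[
\beta(t)\in W:=(\alpha_1-D_{a_1})\cap(\alpha_2-D_{a_2}).
\]
We show that $\dim W\le1$.

Let $n\ge4$ and $a=a_1$. Write $w\in D_a$ as $w=rf+ha$, with $r\ne0$ and a unit vector $f\perp a$. The set $Z_{w,a}$ contains an open piece of the $(n-3)$-sphere cut out of $\bS_a$ by $\ip{p}{f}=-|w|^2/(2r)$, whose centre is $p_0=-|w|^2f/(2r)$. By (O2), $B$ is scalar on $\{a,f\}^\perp$. By (O3), applied in $a^\perp$, this leaves at most two lines $\R f$. On each plane $\operatorname{span}(a,f)$, (O2) also gives the rational equation
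\[
\lambda(1-|p_0|^2)+B(p_0,p_0+w)=0 .
\]
It is not an identity, because its left-hand side tends to $\lambda>0$ when $h=0$ and $r\to0$. So $\dim D_a\le1$.

Let $n=3$. Then $D_a$ is the union of the unit circles
\[
C_p:=\{q-p:|q|=1,\ B(p,q)=0\},\qquad p\in\bS_a .
\]
It is symmetric about the origin, and it is the image of a connected analytic surface under an analytic map. So the real Zariski closure $V_i$ of $\alpha_i-D_{a_i}$ is irreducible, has dimension at most $2$, and is symmetric about $\alpha_i$. Suppose that $\dim W=2$. Then $V_1=V_2$. This set is invariant under translation by $2(\alpha_2-\alpha_1)\ne0$, hence, being algebraic, under all real multiples of this translation. The projection of $D_{a_1}$ along $\alpha_2-\alpha_1$ therefore lies in an irreducible plane curve. Each circle $C_p$ projects onto an ellipse or a nondegenerate segment, so this curve is an ellipse or a line. If it is an ellipse, all the centres $-p$, $p\in\bS_{a_1}$, have the same projection, which is impossible. If it is a line, all the circles $C_p$ are coplanar, which is also impossible because their axes $Bp$ are not all parallel. So $\dim W\le1$.

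In both cases, $W$ lies in a complex algebraic curve $\cC\subset\C^n$. Let $v_1,\dots,v_N\in\C^n\setminus\{0\}$ represent its points at infinity.

\textit{(3) The direction of $\alpha'(s)$ takes finitely many values on $G$, up to a null set.} Extend $\ip{\cdot}{\cdot}$ and $B$ bilinearly to $\C^n$. Let $\cQ:=\{\zeta\in\C^n:\ip{\zeta}{\zeta}=0\}$, which is irreducible because $n\ge3$. Define
\[
F_v(\zeta):=\ip{v}{v}B(\zeta,\zeta)-2\ip{\zeta}{v}B(\zeta,v),\qquad F(\zeta):=B(\zeta,\zeta)\prod_{j=1}^NF_{v_j}(\zeta).
\]

We first check that $F$ does not vanish identically on $\cQ$. Otherwise, one of its factors equals $\lambda\ip{\zeta}{\zeta}$ for some $\lambda\in\C$. This factor is not $B(\zeta,\zeta)$, because $K$ is not a ball. It is not $F_v$ with $\ip{v}{v}=0$, because that form is nonzero and has rank at most $2$. In the remaining case, normalize $\ip{v}{v}=1$. Then
\[
B-\lambda I=v(Bv)^\top+(Bv)v^\top ,
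\]
so $\lambda$ is an eigenvalue of $B$ of multiplicity at least $n-2$. Evaluating $F_v$ at $v$ gives $\lambda=-B(v,v)$. Taking traces then gives $\tr B=(n-2)\lambda$. The two other eigenvalues of $B$ thus have sum zero, which contradicts positive definiteness.

Now take $s$ such that $\{t:(s,t)\in G\}$ has positive measure, and let $a$ be the direction of $\alpha'(s)$. We claim that $F$ vanishes on $\cQ_a:=\{\zeta\in\cQ:\ip{\zeta}{a}=0\}$. Let $\bS_a^\C$ be the irreducible complex quadric $\{\ip{p}{p}=1,\ \ip{p}{a}=0\}$. Consider the set of $p\in\bS_a^\C$ for which some $w\in\alpha(s)-\cC$ satisfies
\begin{equation}\label{eq:two}
\ip{w}{w}=-2\ip{p}{w},\qquad B(p,p)=-B(p,w).
\end{equation}
This set is constructible and contains uncountably many of the sets $P_{s,t}$. By (O1), it contains an open piece of $\bS_a$. So it is Zariski dense in $\bS_a^\C$, and hence dense.

Let $\zeta\in\cQ_a\setminus\{0\}$. For every positive integer $l$, the point $l\zeta+\bar\zeta/(2l\ip{\zeta}{\bar\zeta})$ belongs to $\bS_a^\C$. So there are solutions $(p_l,w_l)$ of \eqref{eq:two} with $w_l\in\alpha(s)-\cC$ and $p_l/l\to\zeta$. If $(w_l)$ has a bounded subsequence, the second equation gives $B(\zeta,\zeta)=0$. Otherwise, a subsequence of $w_l/|w_l|$ converges to a nonzero multiple of some $v_j$. Multiplying the two equations in \eqref{eq:two} gives $F_{w_l}(p_l)=0$. This identity is homogeneous in each of $w_l$ and $p_l$, so $F_{v_j}(\zeta)=0$. The claim follows.

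The set $\cQ\cap\{F=0\}$ has finitely many irreducible components, all of dimension $n-2$. The cone $\cQ_a$ has pure dimension $n-2$, so it is a union of some of them. It spans the complexification of $a^\perp$, and therefore determines the line $\R a$. This proves (3), which contradicts (1).
\end{proof}

\subsection{Generic Algebraic Bodies}

The second case is a count of parameters, in the manner of Thom's transversality theorem for jets at several points.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Put $k:=3n+1$. Since $d\ge6k^2$, the value, gradient and Hessian of $g\in\R_d[x]$ can be prescribed independently at any $2k^2$ distinct points; see \ref{app:poly}. For a pair of points $p,q$, we write $\xi,H$ for the gradient and Hessian of $g$ at $p$, and $\zeta,H'$ for those at $q$.

We show that if $\cE\ne\emptyset$, or if there is a web, then $g$ satisfies conditions at a finite configuration of points whose codimension exceeds the number of parameters of the configuration. These conditions are semialgebraic in the configuration and in $g$. After projection, such polynomials form a semialgebraic set of positive codimension in $\R_d[x]$. Its Zariski closure is the required algebraic subset, by Proposition~\ref{prop:crit}.

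\textit{(1) The case $\cE\ne\emptyset$.} Let $w\in\cE$. Then $Y_w$ contains an open piece of the transversal intersection $\partial K\cap(\partial K-w)$. At each point $p$ of this piece, with $q=p+w$, the vectors $\xi,\zeta$ are nonzero and
\[
g(p)=g(q)=0,\qquad\xi\perp\zeta,\qquad H\zeta+H'\xi\in\operatorname{span}(\xi,\zeta).
\]
The last condition comes from differentiating $\ip{\nabla g(p)}{\nabla g(p+w)}=0$ along the piece. Together, these conditions have codimension $3+(n-2)=n+1$. Choose $n+1$ such points, close enough to each other that the $2n+2$ points $p_i,p_i+w$ are distinct. The configuration has $n+n(n+1)$ parameters, and the total codimension is $(n+1)^2$, which is larger.

\textit{(2) The case of a web.} Since $\int\cL^1(G^t)^k\,\dd t>0$, the set $G$ contains a grid $\{s_1,\dots,s_k\}\times\{t_1,\dots,t_k\}$ of $k^2$ distinct points. Put $\alpha_i:=\alpha(s_i)$, $a_i:=\alpha'(s_i)$ and $\beta_j:=\beta(t_j)$.

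The set $Z_{w,a}$ is defined by four equations in $p$, with gradients
\begin{equation}\label{eq:four}
\xi,\qquad\zeta,\qquad Ha,\qquad H\zeta+H'\xi .
\end{equation}
The solutions at which these vectors are independent form a manifold of dimension $n-4$, which is empty if $n=3$. So we can choose $p_{ij}\in P_{s_i,t_j}$ at which they are dependent. Put $q_{ij}:=p_{ij}+\alpha_i-\beta_j$. The points $p_{ij}$ are distinct. None of them equals any $q_{i'j'}$, because $|q_{i'j'}-p_{i'j'}|\ge\omega(K)>|p_{ij}-p_{i'j'}|$.

For fixed $p\ne q$ and $a\ne0$, consider the conditions that $g(p)=g(q)=0$, that $\xi,\zeta\ne0$, that $\xi\perp a$ and $\xi\perp\zeta$, and that the vectors \eqref{eq:four} are dependent. We claim that they have codimension at least $n+1$. If $\zeta\parallel a$, this relation and the two values already give $(n-1)+2$. Otherwise, the two values and the two orthogonality relations give $4$. Let $\Pi$ be the orthogonal projection onto $\{\xi,\zeta\}^\perp\simeq\R^{n-2}$. The map $H\mapsto(\Pi Ha,\Pi H\zeta)$ is onto $(\R^{n-2})^2$. Indeed, the only constraint on $(Ha,H\zeta)$ is $\ip{Ha}{\zeta}=\ip{a}{H\zeta}$, and it can be met by changing the component of $Ha$ along $\zeta$. Dependent pairs of vectors in $\R^{n-2}$ have codimension $n-3$. The total is again $n+1$.

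Some of the points $q_{ij}$ may coincide, and we treat each pattern of coincidences separately. Suppose that there are $r$ distinct ones. The configuration is determined by these points and by the $\alpha_i,a_i,\beta_j$, so it has at most $3nk+nr$ parameters. For each of the $r$ points, select one pair $(i,j)$ at which it occurs and impose the conditions above. For the other pairs, impose only $g(p_{ij})=0$. These groups of conditions involve distinct points, so their total codimension is at least
\[
(n+1)r+(k^2-r)=k^2+nr>3nk+nr .\qedhere
\]
\end{proof}

\section{Consequences and Examples}

\subsection{Structure of the Transported Measure}

For resistant bodies, the decomposition that \citet{Pil06} obtained almost surely for stochastic flows holds for every input.

\begin{corollary}
Let $K$ be one of the resistant bodies of Theorem~\ref{thm:main}, and let $\mu_0\ll\cL^n$. For every input and every $t\ge0$, there is an integrable function $\vartheta_t\ge0$ such that
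\[
\mu_t=\mu_0|_{U_t}+\vartheta_t\,\cH^{n-1}|_{\Sigma_t},\qquad U_t:=\bigcap_{0\le s\le t}\inte S(s).
\]
\end{corollary}

\begin{proof}
The flow is the identity on $U_t$, and it maps the compact set $K\setminus U_t$ onto $\Sigma_t$. The image of $\mu_0|_{K\setminus U_t}$ vanishes on $\cH^{n-1}$-null sets, and $\cH^{n-1}(\Sigma_t)<\infty$ by Lemma~\ref{lem:swept}. So the Radon--Nikodym theorem applies.
\end{proof}

\subsection{Typical Bodies and Polytopes}

We give the set of convex bodies the Hausdorff distance $d_H$, which makes it a Baire space.

\begin{corollary}\label{cor:baire}
Let $n\ge3$. For every $K$ in a dense $G_\delta$ set of convex bodies, $\mu_t$ has no atom, whatever the input, the time $t$ and the measure $\mu_0\ll\cL^n$. Moreover, $\cT$ is unbounded on the polytopes in any nonempty open set of convex bodies.
\end{corollary}

\begin{proof}
For an integer $m\ge1$, let $\cF_m$ be the set of bodies $K$ for which some input makes $X_m$ constant on a compact set $E\subset K$ with $\cL^n(E)\ge1/m$. A body which creates an atom from a density belongs to some $\cF_m$.

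We show that $\cF_m$ is closed. Let $K_j\to K$ with $K_j\in\cF_m$, and let $u_j,E_j$ be corresponding inputs and sets. Along a subsequence, $u_j\to u$ uniformly on $[0,m]$, and $E_j\to E\subset K$ in Hausdorff distance. Then $\cL^n(E)\ge1/m$. Put $\varepsilon_j:=\max_{t\le m}d_H(K_j+u_j(t),K+u(t))$. By \eqref{eq:speed} and the definition of the normal cone, solutions of the two processes satisfy
\begin{equation}\label{eq:stab}
\tfrac{\dd}{\dd t}|x_j-x|^2\le4\varepsilon_j .
\end{equation}
Since $\varepsilon_j\to0$, the limiting flow is constant on $E$ at time $m$.

Resistant bodies belong to no $\cF_m$, and they are dense by Theorem~\ref{thm:main}(ii) and \ref{app:poly}. So each $\cF_m$ is nowhere dense, which proves the first statement. The second follows because polytopes are dense and $\{\cT<m\}\subset\cF_m$.
\end{proof}

Every polytope is collapsible \citep[Corollary~1]{GMR20}. Corollary~\ref{cor:baire} shows that for $n\ge3$ no analogue of the bound in Theorem~\ref{thm:plane} holds, even among polytopes.

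\subsection{Two Examples}

\textbf{Cube and ball.} The cube inscribed in $\bB^n$ collapses in time $2$. Indeed, under motion along a diagonal the coordinates decouple, and each of them crosses an interval of length $2/\sqrt n$ at speed $1/\sqrt n$. By Theorem~\ref{thm:ball}, the ball itself needs a time asymptotic to $\sqrt2\,n$.

\textbf{Nearly round spheroids.} Let $K_\varepsilon:=\{x\in\R^3:x_1^2+x_2^2+(1+\varepsilon)x_3^2\le1\}$ for $\varepsilon\ge0$. The input of Theorem~\ref{thm:ball}, made of three segments and two circular arcs, collapses $K_0$ in a time less than $15$. By \eqref{eq:stab}, the same input maps $K_\varepsilon$ onto a set of diameter $O(\sqrt\varepsilon)$. Yet for each $\varepsilon>0$, the image of $K_\varepsilon$ has positive area at all times and under all inputs.

\section{Conclusion}

A corner is not needed to concentrate a measure in finite time in the plane, nor for the Euclidean ball. In dimension at least three, on the other hand, exact concentration is exceptional, and the ball is the only ellipsoid which achieves it. We have not characterized all collapsible bodies for $n\ge3$. In particular, we do not know whether a collapsible body with real-analytic boundary must be a ball, nor whether the logarithmic term in Theorem~\ref{thm:ball} is necessary. Our obstruction concerns translations without drift. It would be interesting to know whether it persists when the body may also rotate, or in the presence of a fixed vector field as in \citep{CTH24}.

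\appendix

\section{Polynomial interpolation and approximation}\label{app:poly}

\textit{Interpolation.} Let $z_1,\dots,z_M$ be distinct points. For $j\ne i$, choose an affine function $\ell_{ij}$ which vanishes at $z_j$ and equals $1$ at $z_i$. The product of $\prod_{j\ne i}\ell_{ij}^3$ with a suitable quadratic polynomial has any prescribed derivatives up to order two at $z_i$, and its derivatives up to order two vanish at the other points. Summing over $i$, we see that degree $3M-1$ suffices to prescribe these data at all $M$ points.

\textit{Approximation.} Write a polytope with nonempty interior as $Q=\{x:|\ell_i(x)|\le1,\ 1\le i\le M\}$, with nonconstant affine functions $\ell_i$. For even $d$, put
\[
g_d(x):=\sum_{i=1}^M\ell_i(x)^d+d^{-d}\big(|x|^2+|x|^d\big)-1 .
\]
The set $\{g_d\le0\}$ lies in $Q$, and for large $d$ it contains any given compact subset of $\inte Q$. So it converges to $Q$. The Hessian of $g_d$ is at least $d^{-d}(2+d|x|^{d-2})I$. For fixed large $d$, every $g\in\R_d[x]$ close enough to $g_d$ is therefore strongly convex and negative somewhere. Such a $g$ satisfies Assumption~\ref{as:3}, and $\{g\le0\}$ tends to $\{g_d\le0\}$ as $g\to g_d$. A proper algebraic subset of $\R_d[x]$ has empty interior, so the resistant bodies of Theorem~\ref{thm:main}(ii) approximate every polytope, and hence every convex body.

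\end{document}
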